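\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\title[Rough Jumps and the Critical Activity Index $4/3$]{Shape-Weighted Realized Covariations for Stochastic Evolution Equations: Rough Jumps and the Critical Activity Index $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the integrated volatility operator of a stochastic evolution equation with known semigroup from $n$ functional observations, in the presence of jumps of infinite variation. In one dimension, the rate $\sqrt n$ is unattainable in the minimax sense once the jump activity index $r$ exceeds $1$. In infinite dimensions this threshold can move to $4/3$, because jumps far smaller than a Brownian increment can be recognized by their shape. Suppose that the Gaussian noise is spread over sufficiently many directions in which the jumps are also present, and that the coefficients are bounded and sufficiently regular. If the coefficients are independent of the Wiener process, a reweighted realized covariation obeys the same central limit theorem as in the absence of jumps for all $r<4/3$. For coefficients that depend on the driving noise we obtain the range $r<6/5$. In a spectral model without leverage we determine the minimax rate exponent for every $r\in(1,2)$. For jumps as rough as the noise and $1/2$-H\"older volatility, the critical index in this model is $4/3$ for the transport equation and $6/5$ for the heat equation on the circle. It is $1$ for estimators that use a fixed finite number of coordinates.
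\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be the mild solution, in a separable Hilbert space $H$, of
\begin{equation}\label{eq:see}
df_t=\mathcal Af_t\,dt+dX_t,\qquad t\in[0,1].
\end{equation}
The operator $\mathcal A$ generates a known strongly continuous semigroup $\cS$, and $X=X^C+X^J$ is a latent It\^o semimartingale with jumps. We observe $f$ at the times $t_i=i\Delta$, where $\Delta=1/n$. The target is the operator $[X^C,X^C]_t=\int_0^t\Sigma_s\,ds$, whose eigenvectors yield a dimension reduction that respects the dynamics \eqref{eq:see}.

Building on \cite{BSV22,BSV24}, Schroers \cite{S24} estimates this operator from the semigroup-adjusted increments
\[
Y_i:=f_{t_i}-\cS(\Delta)f_{t_{i-1}}.
\]
He sums $Y_i^{\otimes2}$ over those increments whose size is at most $\Delta^w$, with $w<1/2$. Jumps of activity index $r$ leave an error of order about $\Delta^{w(2-r)}$, and the central limit theorem requires $r<1$. This already excludes normal inverse Gaussian jumps. In one dimension the restriction is unavoidable: Jacod and Rei\ss\ \cite{JR14} proved that for $r>1$ the minimax error is $(n\log n)^{-(2-r)/2}$, up to a factor $n^\epsilon$ outside the L\'evy case.

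A curve, however, can be an outlier in shape as well as in magnitude. This point is stressed in \cite{S24}, and a Mahalanobis-type rule is used there and in \cite{S25}. The accompanying theory requires the truncation function to be equivalent to the norm of $H$, so shape has no influence on its rates. We ask whether shape carries additional asymptotic information, and how much.

The following calculation suggests the answer. Average the squares of $d$ whitened coordinates of a Brownian increment. The result is $\Delta(1+O_p(d^{-1/2}))$. A jump of size $x$ that is as rough as the noise adds about $x^2$, so it is visible when $x^2\gg\Delta d^{-1/2}$. For $d=n$ this means $x\gg\Delta^{3/4}$, far below the Brownian scale $\Delta^{1/2}$. The remaining jumps contribute $\Delta^{3(2-r)/4}$, which is $o(\Delta^{1/2})$ exactly when $r<4/3$.

Such a rule rejects a proportion of the data that is much larger than $n^{-1/2}$. The Brownian variation of the rejected increments must therefore be restored, and the selection must not bias those that remain. We do this by comparing the increments in pairs. Let $g_n(h)=\|M_nh\|$ for a finite-rank operator $M_n$, and put
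\[
D_j=g_n(Y_{2j-1})^2-g_n(Y_{2j})^2,\qquad \omega_{2j-1}=1-\psi(D_j/\tau),\qquad\omega_{2j}=1+\psi(D_j/\tau).
\]
Here $\tau$ is a threshold, and $\psi:\mathbb R\to[-1,1]$ is a fixed odd $C^2$ function that equals $0$ on $[-1,1]$ and $1$ on $[2,\infty)$. The \emph{shape-weighted realized covariation} is
\begin{equation}\label{eq:est}
SWCV^n_t:=\sum_{i=1}^{2\lfloor nt/2\rfloor}\omega_i\,Y_i^{\otimes2}\,\ind_{\|Y_i\|\le\Delta^w}.
\end{equation}
Thus an increment that is clearly rougher than its partner is replaced by that partner. The estimator is positive semidefinite. For $M_n=0$ it is the truncated estimator of \cite{S24}, up to the last summand.

Our results are as follows. They assume bounded coefficients, regularity of the semigroup on the range of the volatility, and quantitative conditions under which $g_n$ sees the jumps while it concentrates on Gaussian increments.
\begin{itemize}
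\item[(i)] If the coefficients are independent of the Wiener process, $SWCV^n$ satisfies the central limit theorem of the jump-free model for $r<4/3$, provided that about $n$ directions are available. With fewer directions the range is smaller (Theorem \ref{T:clt}).
\item[(ii)] If the coefficients depend on the driving noise and oscillate like It\^o semimartingales, the same holds for $r<6/5$ (Theorem \ref{T:dep}). We do not know whether $6/5$ is sharp for such coefficients.
\item[(iii)] In a spectral model without leverage, the minimax error is $n^{-\mathfrak r+o(1)}$, where
\[
\mathfrak r=\min\Big\{\frac12,\ \frac{(1+\kappa)(2-r)}2,\ \frac{2-r}r\Big\}.
\]
The number $\kappa$ is an explicit function of the roughness of the jumps, the regularity of the volatility and the dissipativity of $\mathcal A$ (Theorem \ref{T:minimax}).
\end{itemize}
The last theorem also has a consequence for dimension reduction. In the same model, any procedure that first projects the data onto a fixed number of coordinates is subject to the one-dimensional barrier $r=1$. The high-order components carry almost no variance, but they are what makes the faster rate possible for the leading ones. As an application, we treat Wiener drivers with subordinated Wiener jumps of comparable covariance. There an empirical Mahalanobis distance gives asymptotic normality for $r<4/3$, with no condition on the eigenvalue decay of the injective noise covariance, if the semigroup preserves both covariances (Theorem \ref{T:app}).

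Jacod and Todorov \cite{JT14} reach the rate $\sqrt n$ for $r>1$ in a different way, by assuming stable-like small jumps and removing a parametric bias. We impose only a moment bound on the jump sizes and restrict the shapes instead. Comparing neighbouring increments is the idea of Andersen, Dobrev and Schaumburg \cite{ADS12}. Their scalar estimators pay for it with a larger variance, whereas here most pairs are left untouched. Large cross-sections have been used to detect jumps in \cite{JLT24}. Our lower bounds follow \cite{JR14} in trading Gaussian variance against small jumps, and they use moment matching in the spirit of \cite{LNS99}.

Section \ref{S:model} describes the model. Section \ref{S:theory} contains the limit theorems and the minimax theory, and Section \ref{S:app} the application. The proofs are in the appendices.

\section{The Model and the Shape of its Increments}\label{S:model}

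We write $h^{\otimes2}=\langle h,\cdot\rangle h$, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. The tuning constants are $\kappa\in[0,1]$ and $w\in(1/4,1/2)$, and we set
\[
\ell=\log n,\qquad\delta=\Delta^\kappa,\qquad\tau=\ell^2\Delta\delta,\qquad u=\Delta^w,\qquad I_i=(t_{i-1},t_i].
\]
The formula $|h|^2=\|h\|^2+g_n(h)^2$ defines a Hilbert norm that depends on $n$. For operators we put $|\sigma|^2=\|\sigma\|_\HS^2+\|M_n\sigma\|_\HS^2$. The letter $C$ denotes constants that depend only on $\psi$, the semigroup and the constants in the assumptions. Estimates are understood for large $n$.

\subsection{The driving semimartingale}
On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, let $W$ be a cylindrical Wiener process. Let $N$ be a Poisson random measure with mark space $\mathcal Z$ and deterministic intensity $\nu(dz,ds)=F_s(dz)\,ds$. For predictable coefficients, set
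\[
X_t=\int_0^t\alpha_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_{\mathcal Z}\gamma_s(z)\,(N-\nu)(dz,ds),\qquad\Sigma_s=\sigma_s\sigma_s^*.
\]
Then $Y_i=\int_{I_i}\cS(t_i-s)\,dX_s$. We split $Y_i=\xi_i+J_i$, where
\[
\xi_i=\int_{I_i}\cS(t_i-s)\sigma_s\,dW_s,\qquad\Xi_i=\int_{I_i}\cS(t_i-s)\Sigma_s\cS(t_i-s)^*\,ds,\qquad B_i=M_n\Xi_iM_n^*.
\]
Our benchmark is the infeasible estimator $G^n_t=\sum_{i\le2\lfloor nt/2\rfloor}\xi_i^{\otimes2}$, from which the jumps and the drift have been removed exactly.

\subsection{Assumptions}
Throughout, $K$ is a constant that does not depend on $n$, and $r\in(1,2)$. The first assumption bounds the jump activity and specifies which jumps are seen by $g_n$.

\begin{assumption}[$r$]\label{A:jump}
For each $n$ there are a deterministic function $\Gamma=\Gamma_n:\mathcal Z\to[0,\infty)$ and a set $E_n\subset\mathcal Z$ such that, for all $s\le1$ and $t\le\Delta$,
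\begin{gather*}
\|\sigma_s\|_\HS+|\cS(t)\alpha_s|\le K,\qquad|\cS(t)\gamma_s(z)|\le\Gamma(z),\qquad\int(\Gamma^r\wedge\Gamma)\,dF_s\le K,\\
g_n(\cS(t)\gamma_s(z))\ge\Gamma(z)/(K\ell)\quad\text{for }z\notin E_n.
\end{gather*}
We put $\iota_n=\sup_s\int_{E_n}(\Gamma^2\wedge u^2)\,dF_s$.
\end{assumption}

The jumps with marks in $E_n$ may be arbitrarily smooth. They are handled by the magnitude threshold $u$. If $\int_{E_n}(\Gamma^{r'}\wedge1)\,dF_s\le K$ for some $r'<1$, then $\iota_n\le Ku^{2-r'}$. This is $O(n^{-1/2-\epsilon})$ for some $\epsilon>0$ whenever $w>1/(4-2r')$. Smooth jumps of the activity admitted in \cite{S24} can therefore be superposed on the rough ones.

The second assumption makes the Gaussian parts of neighbouring scores agree up to about $\Delta\delta$.

\begin{assumption}[$\kappa$]\label{A:conc}
Almost surely:
\begin{itemize}
\item[(a)] $\|B_i\|_\op\le K\Delta\delta^2$ and $\|B_i\|_\HS\le K\Delta\delta$ for all $i$;
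\item[(b)] $|\tr B_i-\tr B_{i+1}|+\|\Xi_i-\Xi_{i+1}\|_\HS\le K\ell\Delta\delta$ for all but at most $K$ indices $i$.
\end{itemize}
\end{assumption}

Part (a) holds if $B_i$ has $d\asymp n^{2\kappa}$ nonzero eigenvalues, each of order $\Delta/d$. For $\kappa\le1/2$, part (b) accommodates a volatility with a Brownian modulus of continuity and boundedly many jumps. The last assumption is of the type used in \cite{BSV24,S24}.

\begin{assumption}[$b$]\label{A:reg}
$\|(\cS(t)-I)\sigma_s\|_\op\le Kt^b$ for all $s,t\le1$.
\end{assumption}

\begin{example}[A spectral model]\label{Ex}
\normalfont
Let $(e_j)_{j\ge1}$ be an orthonormal basis and $k(j)=\lfloor\log_2j\rfloor$. Let $\Pi_k$ project onto the span of the $2^k$ vectors $e_j$ with $k(j)=k$. Suppose that $\cS(t)=e^{-t\mathcal L}\mathcal U(t)$, where $\mathcal Le_j=\lambda_je_j$ and $\mathcal U$ is an orthogonal group that commutes with $\mathcal L$ and every $\Pi_k$. We assume one of two cases:
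\begin{itemize}
\item $\mathcal L=0$, in which case we put $m=0$ and $1/m=\infty$;
\item $\lambda_1=0$ and $\lambda_j\asymp j^m$ for $j\ge2$, with $m>0$.
\end{itemize}
Fix $a>1$ and let $Q_0e_j=q_je_j$ with $q_j=2^{-ak(j)}$. We require $\|(\cS(t)-I)Q_0^{1/2}\|_\op=O(t^b)$ for some $b>1/2$. With the Fourier basis on the circle, this covers $\mathcal A=\partial_x$ (with $m=0$, $a>1$) and $\mathcal A=\partial_{xx}$ (with $m=2$, $a>2$).

For $\theta\in[0,1]$ put $\|z\|_k=2^{k(a-\theta)/2}\|\Pi_kz\|$ and $\|z\|_*=\sup_k\|z\|_k$. For $\beta\in(0,1]$, let $\mathcal P=\mathcal P(r,\theta,\beta,K)$ be the class of models with $f_0=0$, $\alpha=0$, $\mathcal Z=H$ and $\gamma_s(z)=z$, in which $(\sigma,N)$ is independent of $W$ and, for all $s,t$ and $k\ge1$,
\begin{gather}
\Sigma_t=Q_0^{1/2}c_tQ_0^{1/2},\qquad K^{-1}I\le c_t\le KI,\qquad\|c_t-c_s\|_\op\le K|t-s|^\beta,\label{eq:P1}\\
\int(\|z\|_*^r\vee\|z\|_*^2)\,F_s(dz)\le K,\qquad\int\|z\|_*^2\,\ind_{k\|z\|_k<\|z\|_*}F_s(dz)\le Ke^{-k^2/K}.\label{eq:P2}
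\end{gather}
Condition \eqref{eq:P2} says that the squared Mahalanobis length of a jump in the $k$th block is roughly $2^{k\theta}\|z\|_*^2$. For $\theta=1$ the jumps are as rough as Wiener increments, and for smaller $\theta$ they are smoother. Neither the law of the sizes nor the law of the shapes is specified. Define
\begin{equation}\label{eq:kappa}
\chi=\min\{2\beta,1/m\},\qquad\kappa=\chi\,(\theta-\tfrac12)_+.
\end{equation}
For $\theta>1/2$ we use $M_n=2^{k(a-\theta)/2}\Pi_k$ with $k=\lfloor\chi\log_2n\rfloor$. Appendix \ref{S:upper} verifies Assumptions \ref{A:jump}--\ref{A:reg} for this choice and shows that $\iota_n$ decays faster than any power of $n$.
\end{example}

\section{Asymptotic Theory}\label{S:theory}

\subsection{Rates of convergence and asymptotic normality}
We call the model \emph{exogenous} if $W$ is independent of $(\alpha,\sigma,\gamma,N)$. The volatility and the jumps may then still depend on each other. Put
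\[
v=\sqrt\tau\vee\Delta^{1/r}.
\]
Up to logarithms, $v$ takes the place of the truncation level $\Delta^w$ in the error bound.

\begin{theorem}\label{T:rate}
In an exogenous model satisfying Assumptions \ref{A:jump}$(r)$ and \ref{A:conc}$(\kappa)$,
\begin{equation}\label{eq:rate}
\sup_{t\le1}\|SWCV^n_t-G^n_t\|_\HS=\mathcal O_p\big(\ell^2v^{2-r}+\Delta v^{-r/2}+\iota_n+u^2\big).
\end{equation}
If Assumption \ref{A:reg}$(b)$ also holds, then
\[
\sup_{t\le1}\|SWCV^n_t-[X^C,X^C]_t\|_\HS=\mathcal O_p\big(\Delta^{b\wedge1/2}+\ell^2v^{2-r}+\iota_n\big).
\]
Both bounds are uniform over models with the same constants.
\end{theorem}

\begin{theorem}\label{T:clt}
Consider an exogenous model satisfying Assumptions \ref{A:jump}$(r)$, \ref{A:conc}$(\kappa)$ and \ref{A:reg}$(b)$, with $b>1/2$, $\kappa\in(0,1/2]$ and
\[
r<\frac{1+2\kappa}{1+\kappa}.
\]
Suppose that $\iota_n=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. Then, stably in law in the Skorokhod space of $L_\HS(H)$-valued paths,
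\begin{equation}\label{eq:clt}
\sqrt n\,\big(SWCV^n_t-[X^C,X^C]_t\big)\longrightarrow\mathcal N(0,\mathfrak Q_t),\qquad\mathfrak Q_tB=\int_0^t\Sigma_s(B+B^*)\Sigma_s\,ds.
\end{equation}
Conditionally on $\mathcal F$, the limit is a continuous centred Gaussian process with independent increments. For $\kappa=1/2$ the condition on $r$ is $r<4/3$.
\end{theorem}

\subsection{Coefficients that depend on the driving noise}
Under leverage, the scores are correlated with the leading coordinates of the increments. A wider threshold controls this effect. For $s\in I_{2j-1}\cup I_{2j}$ we write $s_0=t_{2j-2}$.

\begin{assumption}\label{A:dep}
For all $s\le1$ and $t\le\Delta$,
\[
\|M_n\cS(t)\sigma_s\|_\HS\le K,\qquad\|M_n\cS(t)\sigma_s\|_\op\le K\Delta^{1/4}.
\]
Moreover, for each $n$ there is a predictable process $\Lambda$, nondecreasing on each $I_{2j-1}\cup I_{2j}$, such that
\[
|\cS(t)(\alpha_s-\alpha_{s_0})|+|\cS(t)(\sigma_s-\sigma_{s_0})|\le\Lambda_s,\qquad|\cS(t)(\gamma_s(z)-\gamma_{s_0}(z))|\le\Lambda_s\Gamma(z),
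\]
and $\E[(\Lambda_{t_{2j}}-K\ell\sqrt\Delta)_+^r]\le K\Delta$ for all $j$.
\end{assumption}

The moment condition holds, by the Burkholder--Davis--Gundy inequality, when $\Lambda$ is a multiple of the running oscillation of an It\^o semimartingale with bounded drift and volatility whose L\'evy measures have bounded $r$th moments. That semimartingale may be driven by $W$ and $N$.

\begin{theorem}\label{T:dep}
Let Assumptions \ref{A:jump}$(r)$, \ref{A:reg}$(b)$ and \ref{A:dep} hold with $r<6/5$ and $b>1/2$. Choose $\kappa=1/4$ and $w\in[2/5,1/2)$, and suppose that $\iota_n=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. Then \eqref{eq:clt} holds. No independence assumption is needed.
\end{theorem}

\subsection{Minimax rates}

\begin{theorem}\label{T:minimax}
Consider the class $\mathcal P$ of Example \ref{Ex} with $K$ sufficiently large. Let $\kappa$ be given by \eqref{eq:kappa}, and put
\[
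\mathfrak r=\min\Big\{\frac12,\ \frac{(1+\kappa)(2-r)}2,\ \frac{2-r}r\Big\}.
\]
Let $\epsilon>0$.
\begin{itemize}
\item[(i)] We have
\[
\sup_{\mathcal P}\PP\big[\|SWCV^n_1-[X^C,X^C]_1\|_\HS>n^{-\mathfrak r+\epsilon}\big]\to0.
\]
Here $M_n$ is as in Example \ref{Ex} if $\theta>1/2$. If $\theta\le1/2$, then $M_n=0$ and $w$ is close to $1/2$.
\item[(ii)] With the infimum taken over all measurable functions $T_n$ of $f_{t_1},\dots,f_{t_n}$,
\[
\liminf_{n\to\infty}\inf_{T_n}\sup_{\mathcal P}\PP\big[|T_n-\langle[X^C,X^C]_1e_1,e_1\rangle|>n^{-\mathfrak r-\epsilon}\big]\ge\frac12.
\]
\item[(iii)] If $T_n$ may use only a fixed finite set of the coordinates $\langle f_{t_i},e_j\rangle$, $j\ge1$, at each time $t_i$, then (ii) holds with $(2-r)/2$ in place of $\mathfrak r$.
\end{itemize}
\end{theorem}

The exponent $\mathfrak r$ equals $1/2$ exactly when $r$ is at most
\[
r^*=\min\Big\{\frac43,\ \frac{1+2\kappa}{1+\kappa}\Big\}.
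\]
For $r<r^*$, Theorem \ref{T:clt} applies with $\kappa\wedge\frac12$. If $\theta=1$ and $\beta\ge1/2$, then $r^*=4/3$ for the transport equation and $r^*=6/5$ for the heat equation on the circle. The heat semigroup erases the high frequencies of a jump before they can be observed.

If $\theta\le1/2$, then $r^*=1$, and shape does not improve the exponent. The boundary $\theta=1/2$ is that of the Feldman--H\'ajek theorem: for $Re_j=j^{\theta-1}q_je_j$, the laws $\mathcal N(0,Q_0)$ and $\mathcal N(0,Q_0+R)$ are singular exactly when $\theta\ge1/2$.

\begin{remark}[Rougher shapes do not move the threshold beyond $4/3$]
\normalfont
Let $e$ be a unit vector fixed by all $\cS(t)$ and $\cS(t)^*$. Let $\zeta$ be any centred square-integrable random element of $e^\perp$. Consider two L\'evy drivers with the same projection onto $e^\perp$, whose jumps arrive at rate $x^{-r/2}$ and are distributed as $\sqrt x\,\zeta$. Along $e$, the first is an independent Brownian motion with variance $1+x^{1-r/2}$. The second is an independent standard Brownian motion plus an independent $\mathcal N(0,x)$ jump at each jump time.

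Now reveal the whole projected path, including the number $N_i$ of jumps in each $I_i$. The variables $\langle Y_i,e\rangle$ are then independent centred Gaussians, with variances $\Delta+x\E N_i$ and $\Delta+xN_i$ in the two models. The Kullback--Leibler divergence is at most
\[
Cn\operatorname{Var}(xN_1)/\Delta^2=Cn^2x^{2-r/2},
\]
which tends to zero for $x=\ell^{-1}n^{-4/(4-r)}$. If $r>4/3$, the difference $x^{1-r/2}$ between the two volatilities is then of larger order than $n^{-1/2}$.
\end{remark}

\section{Application to Dimension Reduction with an Empirical Mahalanobis Distance}\label{S:app}

In Example \ref{Ex} the score is built from a known basis. For an important class of drivers it can be learned from the data instead. Let $\dim H=\infty$ and
\[
X_t=W^Q_t+W^R_{T_t}.
\]
Here $W^Q$ and $W^R$ are Wiener processes with trace-class covariances $Q$ and $R$, and $T$ is a driftless subordinator with L\'evy measure $\pi$. The three processes are independent. This construction includes the symmetric normal inverse Gaussian and stable processes of Benth and Kr\"uhner \cite{BK12}.

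Fix $\kappa\in(0,1/2)$, and put $d=\lfloor n^{2\kappa}\rfloor$ and $n_0=10d$. Let $P$ be any deterministic orthogonal projection of rank $d$, and define
\[
\widehat Q_d=\frac1{n_0\Delta}\sum_{i\le n_0}(PY_i)^{\otimes2},\qquad M_n=d^{-1/2}\widehat Q_d^{-1/2}P,\qquad\widehat Q=\frac{SWCV^n_1-SWCV^n_{n_0\Delta}}{1-n_0\Delta}.
\]
The inverse is taken on the range of $P$.

\begin{theorem}\label{T:app}
Suppose that $Q$ is injective and $K^{-1}Q\le R\le KQ$. Suppose also that $\cS(t)Q\cS(t)^*=Q$ and $\cS(t)R\cS(t)^*=R$ for all $t$. If $\int(y^{r/2}\wedge y^{1/2})\,\pi(dy)<\infty$ for some $r\in\big(1,\frac{1+2\kappa}{1+\kappa}\big)$, then
\[
\sqrt n\,(\widehat Q-Q)\longrightarrow\mathcal N(0,\mathfrak Q),\qquad\mathfrak QB=Q(B+B^*)Q,
\]
in law in $L_\HS(H)$.
\end{theorem}

Every $r<4/3$ is covered by taking $\kappa$ close to $1/2$. The invariance condition holds if $\mathcal A=0$, and also for transport on the circle with spatially stationary noise. By the delta method, the simple eigenvalues of $\widehat Q$ and their eigenprojections have the same limit laws as without jumps. These are the quantities that determine the reduced equation in \cite[Section 4.1]{S24}.

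\appendix
\section{Proofs of the Limit Theorems}

\subsection{Proof of Theorem \ref{T:rate}}\label{S:pf1}
We prove \eqref{eq:rate} under a weaker form of exogeneity, which is needed again for Theorem \ref{T:dep}. We call $I_{2j-1}\cup I_{2j}$ the $j$th \emph{pair}.

\smallskip\noindent
(E) \emph{There are increasing $\sigma$-fields $\mathcal G_j$ such that the coefficients and the points of $N$ on the $j$th pair are $\mathcal G_j$-measurable, while the increments of $W$ on that pair are independent of $\mathcal G_j$ and $\mathcal G_{j+1}$-measurable.}
\smallskip

In an exogenous model, let $\mathcal G_j$ be generated by $(\alpha,\sigma,\gamma,N)$ and $(W_s)_{s\le t_{2j-2}}$. When a pair is fixed, we label its intervals $1$ and $2$ and write $M$, $g$, $D$, $\mathcal G$ for $M_n$, $g_n$, $D_j$, $\mathcal G_j$. Given $\mathcal G$, the vectors $J_1,J_2$ are fixed and $\xi_1,\xi_2$ are independent with laws $\mathcal N(0,\Xi_i)$. Put
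\[
p=\Delta v^{-r}\le1.
\]

Call a point $(s,z)$ of $N$ in the pair \emph{large} if $\Gamma(z)>v$. Write
\[
J_i=J_i^\circ+\sum_{(s,z)\text{ large},\ s\in I_i}\cS(t_i-s)\gamma_s(z).
\]
If there are large points, let $(s^*,z^*)$ be the first one that maximizes $\Gamma$, and let $I_{i^*}$ contain $s^*$. Put $\Gamma^*=\Gamma(z^*)$ and $h=\cS(t_{i^*}-s^*)\gamma_{s^*}(z^*)$. If there are none, put $\Gamma^*=0$ and $h=0$. Define
\[
\cR=|J_1^\circ|+|J_2^\circ|+\sum_{(s,z)\text{ large},\ (s,z)\ne(s^*,z^*)}\Gamma(z).
\]
After $h$ has been removed, $|J_1|+|J_2|$ is at most $\cR$. We distinguish three $\mathcal G$-measurable types. The pair is
\begin{itemize}
\item \emph{quiet} if it has no large point and $\cR^2\le\tau/4$;
\item \emph{separated} if it has a large point, $z^*\notin E_n$ and $g(h)\ge5(\cR+v)$;
\item \emph{mixed} otherwise.
\end{itemize}
Let $\mathsf a$ be the indicator that the pair is not quiet, and put $\rho=\cR+\Gamma^*\ind_{\text{mixed}}$.

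\begin{lemma}\label{L:jump}
$\E\mathsf a\le Cp$ and $\E[\rho^2\wedge u^2]\le C(\ell^2pv^2+\Delta\iota_n)$.
\end{lemma}

\begin{proof}
For $y\le1$, Assumption \ref{A:jump} gives
\[
F_s(\Gamma>y)\le Ky^{-r},\qquad\int_{\Gamma\le v}\Gamma^2\,dF_s\le Kv^{2-r},\qquad\int_{\Gamma>v}\Gamma\,dF_s\le Kv^{1-r}.
\]
The vector $J_i^\circ$ consists of the drift, the compensated small jumps and the compensator of the large jumps. Hence
\[
\E|J_i^\circ|^2\le C(\Delta^2+\Delta v^{2-r}+\Delta^2v^{2-2r})\le Cpv^2.
\]
A large point occurs with probability at most $2Kp$. Either $p=1$ or $v^2=\tau$, so Markov's inequality gives the first claim.

Let $N_y$ be the number of large points with $\Gamma>y$. For $y\le1$ it is Poisson with mean at most $2K\Delta(y\vee v)^{-r}$, and $\E(N_y-1)_+^2\le\E N_y(N_y-1)=(\E N_y)^2$. The sum of $\Gamma\wedge1$ over the large points other than $(s^*,z^*)$ equals $\int_0^1(N_y-1)_+\,dy$. By Minkowski's inequality, its $L^2$ norm is at most $C\Delta v^{1-r}=Cpv$. Therefore $\E[\cR^2\wedge1]\le Cpv^2$.

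On a mixed pair with a large point and $z^*\notin E_n$, we have $\Gamma^*\le K\ell g(h)\le5K\ell(\cR+v)$. So in all cases
\[
\rho^2\wedge u^2\le C\ell^2\big(\cR^2\wedge1+v^2\ind_{\Gamma^*>0}\big)+2\sum_{(s,z):\,z\in E_n}\Gamma(z)^2\wedge u^2,
\]
where the sum runs over the points in the pair. Taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{L:weights}
There is an event $\Omega_n$ with $\PP(\Omega_n^c)\le Cn^{-2}$ on which $\max_i\|\xi_i\|^2\le C\ell\Delta$ and the following holds for every pair that satisfies the bound in Assumption \ref{A:conc}(b). If the pair is quiet, then $|D|\le5\tau/8$. If it is separated, then $\pm D\ge g(h)^2/4\ge6\tau$, with the sign $+$ for $i^*=1$ and $-$ for $i^*=2$.
\end{lemma}

\begin{proof}
For $\xi\sim\mathcal N(0,B)$, Lemma 1 of \cite{LM00} gives
\begin{equation}\label{eq:LM}
\PP\big[\,\big|\|\xi\|^2-\tr B\big|>2\|B\|_\HS\sqrt x+2\|B\|_\op x\,\big]\le2e^{-x}.
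\end{equation}
Apply this conditionally to $\xi_i$ and $M\xi_i$, with $x=3\ell$. Also apply the Gaussian tail bound to $\langle M\xi_i,MJ_i\rangle$, whose conditional variance is at most $K\Delta\delta^2g(J_i)^2$. Outside an event of probability $Cn^{-2}$ we obtain, for all $i$, the bound on $\|\xi_i\|$ and
\[
|g(Y_i)^2-\tr B_i-g(J_i)^2|\le\tfrac12g(J_i)^2+C\ell\Delta\delta.
\]
Since $\ell\Delta\delta=\tau/\ell$, it follows that
\[
|D-g(J_1)^2+g(J_2)^2|\le\tfrac12\big(g(J_1)^2+g(J_2)^2\big)+\tau/4.
\]
On a quiet pair $g(J_1)^2+g(J_2)^2\le\tau/4$, which gives the first claim. On a separated pair with $i^*=1$, we have $g(J_1)\ge\frac45g(h)$, $g(J_2)\le\frac15g(h)$ and $g(h)^2\ge25\tau$. Thus
\[
D\ge\tfrac{13}{50}g(h)^2-\tau/4\ge g(h)^2/4.
\]
The case $i^*=2$ is symmetric.
\end{proof}

Call a pair \emph{regular} if $\rho\le u/4$ and it satisfies the bound in Assumption \ref{A:conc}(b). On a regular pair define
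\[
\bar\psi=\begin{cases}0&\text{if the pair is quiet},\\ \pm1&\text{if it is separated (signs as in Lemma \ref{L:weights})},\\ \psi(D/\tau)&\text{if it is mixed.}\end{cases}
\]
Put $\bar\omega_1=1-\bar\psi$ and $\bar\omega_2=1+\bar\psi$. Let $J_i'=0$ if the pair is separated and $i=i^*$, and let $J_i'=J_i$ otherwise. Then $|J_i'|\le\rho$.

On $\Omega_n$ we have $\bar\omega_i=\omega_i$. Moreover, $\omega_i>0$ implies $Y_i=\xi_i+J_i'$ and hence $\|Y_i\|\le u$. So on $\Omega_n$ a regular pair contributes $Z+\sum_i\bar\omega_iJ_i'^{\otimes2}$ to $SWCV^n-G^n$, where
\[
Z=-\bar\psi\,(\xi_1^{\otimes2}-\xi_2^{\otimes2})+\sum_{i=1}^2\bar\omega_i(\xi_i\otimes J_i'+J_i'\otimes\xi_i).
\]
The next lemma is the key step. It shows that a pair which is not quiet causes a selection bias of order $\tau$, although $Z$ is then of order $\Delta$.

\begin{lemma}\label{L:stein}
On a regular pair,
\[
\|\E[Z\mid\mathcal G]\|_\HS\le C(\rho^2+\tau\mathsf a),\qquad\E[\|Z\|_\HS^2\mid\mathcal G]\le C(\Delta^2\mathsf a+\Delta\rho^2).
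\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\mathcal G$. The second bound follows from $\tr\Xi_i\le C\Delta$. On quiet and separated pairs $\bar\psi$ is constant. There $\E Z=-\bar\psi(\Xi_1-\Xi_2)$, which has norm at most $C\tau\mathsf a$.

On a mixed pair we use Gaussian integration by parts \cite{St81}:
\[
\E[\bar\psi\,\xi_i]=\Xi_i\E[\nabla_i\bar\psi],\qquad\E[\bar\psi\,(\xi_i^{\otimes2}-\Xi_i)]=\Xi_i\E[\nabla_i^2\bar\psi]\,\Xi_i.
\]
Here $\nabla_i$ is the derivative in $\xi_i$. With $V_i=\Xi_iM^*MY_i$, and with $\psi'$ and $\psi''$ evaluated at $D/\tau$,
\[
\Xi_i\nabla_i\bar\psi=\pm\frac{2\psi'}\tau V_i,\qquad\Xi_i(\nabla_i^2\bar\psi)\Xi_i=\pm\frac{2\psi'}\tau\Xi_iM^*M\Xi_i+\frac{4\psi''}{\tau^2}V_i^{\otimes2}.
\]
Assumption \ref{A:conc}(a) gives
\[
\|\Xi_iM^*M\Xi_i\|_\HS\le\|M\Xi_i\|_\HS^2\le\|B_i\|_\op\tr\Xi_i\le C\Delta^2\delta^2\le C\tau^2.
\]
On a mixed pair $g(J_i)\le\rho$, so
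\[
\E\|V_i\|^2\le\|M\Xi_i\|_\HS^2\big(g(J_i)^2+\|B_i\|_\op\big)\le C\tau^2(\rho^2+\tau).
\]
Consequently,
\[
\|\E[\bar\psi(\xi_i^{\otimes2}-\Xi_i)]\|_\HS\le C(\rho^2+\tau),\qquad\|\E[\bar\omega_i\xi_i]\|\,\|J_i'\|\le C(\rho^2+\tau)^{1/2}\rho.
\]
Together with $\|\Xi_1-\Xi_2\|_\HS\le C\tau$, this proves the first bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}]
Put $\varepsilon_n=\ell^2v^{2-r}+\iota_n$. Since $\tau\le v^2$, Lemma \ref{L:jump} gives
\begin{equation}\label{eq:sum}
\E\sum_j\big(\rho_j^2\wedge u^2+\tau\mathsf a_j\big)\le C\varepsilon_n.
\end{equation}
On $\Omega_n$, each irregular pair contributes at most $3u^2$. The expected number of such pairs is at most $K+C\varepsilon_n/u^2$.

On regular pairs, the terms $\bar\omega_iJ_i'^{\otimes2}$ and $\E[Z_j\mid\mathcal G_j]$ sum in norm to $\mathcal O_p(\varepsilon_n)$, by Lemma \ref{L:stein} and \eqref{eq:sum}. By (E), the remaining terms $(Z_j-\E[Z_j\mid\mathcal G_j])\ind_{\text{regular}}$ are martingale differences. Doob's inequality bounds the maximum of their partial sums in $L^2$ by
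\[
C(\Delta p+\Delta\varepsilon_n)^{1/2}\le C(\Delta v^{-r/2}+\Delta+\varepsilon_n).
\]
This proves \eqref{eq:rate}.

The variables $\xi_i^{\otimes2}-\Xi_i$ are martingale differences with second moments $O(\Delta^2)$. Assumption \ref{A:reg} gives $\|\Xi_i-\int_{I_i}\Sigma_s\,ds\|_\HS\le C\Delta^{1+b}$. Hence
\[
\sup_t\|G^n_t-[X^C,X^C]_t\|_\HS=\mathcal O_p(\Delta^{b\wedge1/2}).
\]
Since $\Delta v^{-r/2}$ and $u^2$ are at most $\sqrt\Delta$, the second claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{T:clt}}\label{S:pf2}
We use Theorem 3.5 of \cite{BSV24}. It states in particular that $\sqrt n(\sum_{i\le nt}\xi_i^{\otimes2}-\int_0^t\Sigma_s\,ds)$ converges as in \eqref{eq:clt} if $\|\sigma_s\|_\HS$ is bounded and Assumption \ref{A:reg} holds with some $b>1/2$. This sum differs from $G_t^n$ by at most one summand, which is uniformly $o_p(n^{-1/2})$.

It remains to check that the right side of \eqref{eq:rate} is $o(n^{-1/2})$. We have $(1+\kappa)r<1+2\kappa\le2$, so $v=\sqrt\tau$ and $p\to0$. Thus $\Delta v^{-r/2}=\sqrt{\Delta p}=o(\sqrt\Delta)$. The inequality $(1+\kappa)(2-r)>1$ gives $\ell^2v^{2-r}=o(\sqrt\Delta)$. Finally, $\iota_n+u^2=o(\sqrt\Delta)$. \qed

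\subsection{Proof of Theorem \ref{T:dep}}
Replace the coefficients on each pair by their values at $s_0$. A superscript $0$ marks the quantities of this frozen model. The frozen model satisfies Assumption \ref{A:jump}. It also satisfies Assumption \ref{A:conc}$(1/4)$ within each pair, which is all that was used above. Indeed, $\Xi^0_1=\Xi^0_2$ and $\|B_i^0\|_\HS^2\le\|B_i^0\|_\op\tr B_i^0$.

Condition (E) holds with $\mathcal G_j$ generated by $\mathcal F_{t_{2j-2}}$ and the points of $N$ in the $j$th pair. By Appendices \ref{S:pf1} and \ref{S:pf2}, $SWCV^{n,0}-G^{n,0}=o_p(\sqrt\Delta)$ uniformly in $t$. It suffices to compare this process with $SWCV^n-G^n$. The types of the pairs, and the variables $\cR$, $h$, $\rho$ and $\mathsf a$, refer to the frozen model. Note that $v=\ell\Delta^{5/8}$ and $\delta^2=\sqrt\Delta$.

For the $j$th pair put $\lambda=\Lambda_{t_{2j}}\vee\ell\sqrt\Delta$. Assumption \ref{A:dep}, H\"older's inequality and the identity $\Delta^{1/r}p^{1-1/r}=pv$ give
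\begin{equation}\label{eq:lam}
\E\lambda\le C\ell\sqrt\Delta,\qquad\E[\lambda^2\wedge1]\le C\ell^2\Delta,\qquad\E[\lambda\mathsf a]\le C\ell\sqrt\Delta\,p.
\end{equation}
Let $\Theta_i$ be the sum of $\Gamma$ over the large points in $I_i$. With probability tending to one, $\|\xi_i\|+|\xi_i^0|\le C\ell\sqrt\Delta$ for all $i$, and on all pairs with $\lambda\le1$,
\begin{equation}\label{eq:freeze}
|\xi_i-\xi_i^0|\le C\ell\lambda\sqrt\Delta,\qquad|J_i-J_i^0|\le C\ell\lambda(v+\Theta_i).
\end{equation}

To see this, recall Bernstein's inequality. A martingale whose jumps are bounded by $c$ and whose predictable quadratic variation is bounded by $c^2$ exceeds $Cc\ell$ with probability at most $Cn^{-3}$. By \cite{KS91}, this holds in every Hilbert space with the same constants. For each dyadic $\lambda'\in[\ell\sqrt\Delta,2]$, insert the factor $\ind_{\Lambda_s\le\lambda'}$ into the integrands of $\xi_i-\xi_i^0$ and of the compensated small jumps in $J_i-J_i^0$. The inequality then applies with $c=\lambda'\sqrt\Delta$ and $c=C\lambda'v$, respectively. A union bound over $i$ and $\lambda'$ handles these two terms. The drift, the large jumps and their compensator contribute at most $C\lambda(v+\Theta_i)$. We work on this event, intersected with $\Omega_n$.

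A pair with $\lambda>\delta/\ell$ or $\rho>u/4$ contributes $O(u^2)$ to either process. By Markov's inequality and \eqref{eq:sum}, the total from these pairs is
\[
\mathcal O_p(\ell^r\Delta^{2w-r/4}+\varepsilon_n)=o_p(\sqrt\Delta).
\]

On any other pair, \eqref{eq:freeze} gives
\[
|D-D^0|\le C\ell^2\lambda(\Delta+\cR^2+\Gamma^{*2}).
\]
This is $O(\tau/\ell)$ on quiet pairs. On separated pairs it is $O(\tau/\ell)+o(g(h)^2)$, because $\cR+\Gamma^*\le C\ell g(h)$ there. By Lemma \ref{L:weights}, the true and the frozen weights therefore coincide on both types. On mixed pairs,
\[
|\omega_i-\omega_i^0|\le C\min\Big\{1,\frac{\lambda(\Delta+\rho^2)}{\Delta\delta}\Big\}.
\]
Distinguishing the cases $\rho^2\le\Delta$ and $\rho^2>\Delta$, we obtain
\[
|\omega_i-\omega_i^0|\,\|Y_i^0\|^2\le C\ell^2(\rho^2+\mathsf a\lambda\Delta/\delta).
\]

Whenever $\omega_i>0$, we have $|J_i^0|\le\rho$ and $\Theta_i\le\rho$. Hence $|J_i-J_i^0|\le C\ell\lambda(v+\rho)$, and both $\|Y_i\|$ and $\|Y_i^0\|$ are at most $u$. The same holds whenever $\omega_i^0>0$. The difference between the two contributions of the pair is thus
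\[
\sum_i(\omega_i-\omega_i^0)Y_i^{0\otimes2}+\sum_i(\omega_i-1)(\xi_i^{\otimes2}-\xi_i^{0\otimes2})+\sum_i\omega_i\big[(Y_i^{\otimes2}-\xi_i^{\otimes2})-(Y_i^{0\otimes2}-\xi_i^{0\otimes2})\big].
\]
The second sum vanishes on quiet pairs and is otherwise $O(\ell^2\lambda\Delta)$. The third is $O(\rho^2+\ell^2\lambda\sqrt\Delta(v+\rho))$. Altogether, the norm of the difference is at most
\[
C\ell^2\big(\rho^2+\lambda^2\Delta+\lambda\sqrt\Delta\,v+\mathsf a\lambda\Delta/\delta\big).
\]
By \eqref{eq:sum} and \eqref{eq:lam}, the sum over these pairs is $\mathcal O_p(\ell^2(\varepsilon_n+\ell^2\Delta+\ell v+\ell\delta p))$. Since $\delta p\le v^{2-r}$ and $5(2-r)/8>1/2$, this is $o_p(\sqrt\Delta)$. The limit theorem for $G^n$ quoted in Appendix \ref{S:pf2} completes the proof. \qed

\subsection{Proof of Theorem \ref{T:app}}
Given $T$, the $Y_i$ are independent with laws $\mathcal N(0,\Delta Q+(T_{t_i}-T_{t_{i-1}})R)$. We may therefore assume that $\cS=I$. Let $Q_d=PQP$ and $\mathsf A=Q_d^{-1/2}\widehat Q_dQ_d^{-1/2}$. Then
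\[
n_0\mathsf A=(\mathsf Z+\mathsf J)^*(\mathsf Z+\mathsf J),
\]
where $\mathsf Z$ is an $n_0\times d$ standard Gaussian matrix and $\mathsf J$ is independent of $\mathsf Z$.

Project onto a $9d$-dimensional subspace orthogonal to the columns of $\mathsf J$. This leaves a standard Gaussian $9d\times d$ matrix. Its least singular value is at least $3\sqrt d-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Taking $t=\sqrt d$ gives $\mathsf A\ge I/10$ with probability tending to one.

Next, $\E[\|\mathsf J\|_\HS^2\mid T]\le KdT_{n_0\Delta}/\Delta$, and $T_t/t\to0$ in probability as $t\downarrow0$. Hence $\tr\mathsf A\le3d$ with probability tending to one. The nonzero eigenvalues of $M_nQM_n^*$ are those of $\mathsf A^{-1}/d$, and $\tr\mathsf A^{-1}\ge d^2/\tr\mathsf A$. Thus, with probability tending to one,
\[
\|M_nQM_n^*\|_\op\le10/d,\qquad1/3\le\tr(M_nQM_n^*)\le10.
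\]

Condition on first $n_0$ increments for which these bounds hold. Then Assumption \ref{A:conc}$(\kappa)$ holds for the remaining increments. Use the marks $z=(y,\zeta)$, with $F=\pi\otimes\mathcal N(0,R)$ and $\gamma(z)=\sqrt y\,\zeta$. Put
\[
\Gamma=\sqrt y\,|\zeta|,\qquad E_n=\{\ell g_n(\zeta)<|\zeta|\}.
\]
Since $\E|\zeta|^2\le C$, Assumption \ref{A:jump}$(r)$ holds. By \eqref{eq:LM}, for some $c>0$,
\[
\PP[g_n(\zeta)<c]\le2e^{-cd},\qquad\PP[|\zeta|>c\ell]\le Ce^{-c^3\ell^2}.
\]
So $\iota_n$ decays faster than any power of $n$.

By \eqref{eq:rate} and the calculation in Appendix \ref{S:pf2}, $\widehat Q$ differs by $o_p(n^{-1/2})$ from the average of $n-n_0+O(1)$ independent copies of $\xi_1^{\otimes2}/\Delta$. The central limit theorem in $L_\HS(H)$ gives the claim. \qed

\section{Proof of the Minimax Theorem}

\subsection{The upper bound}\label{S:upper}
Since $a>\theta$, we have $\|z\|\le C\|z\|_*$. Assumption \ref{A:reg} follows from \eqref{eq:P1} and the condition on $Q_0$.

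Let $\theta>1/2$ and $d=2^k\asymp n^\chi$, so that $\delta\asymp d^{1/2-\theta}$. Since $\chi m\le1$, we have $\lambda_j\Delta\le C$ on the $k$th block. Hence $g_n(\cS(t)z)\asymp\|z\|_k$ for $t\le\Delta$. By \eqref{eq:P2}, Assumption \ref{A:jump} holds with
\[
\Gamma=C\|z\|_*,\qquad E_n=\{k\|z\|_k<\|z\|_*\},\qquad\iota_n\le Ce^{-k^2/K}.
\]
Moreover, $M_n\Sigma_sM_n^*=d^{-\theta}\Pi_kc_s\Pi_k$, and $\cS$ is a contraction semigroup that commutes with $M_n$. Therefore
\begin{gather*}
\|B_i\|_\op\le K\Delta d^{-\theta},\qquad\|B_i\|_\HS\le K\Delta d^{1/2-\theta},\\
|\tr B_i-\tr B_{i+1}|\le K\Delta^{1+\beta}d^{1-\theta},\qquad\|\Xi_i-\Xi_{i+1}\|_\HS\le C\Delta^{1+\beta}.
\end{gather*}
Since $\theta\le1$ and $\Delta^\beta\le d^{-1/2}$, Assumption \ref{A:conc}$(\kappa)$ follows.

If $\theta\le1/2$, take $M_n=0$ and $E_n=H$. The assumptions then hold with $\kappa=0$ and $\iota_n\le Cu^{2-r}$. In both cases Theorem \ref{T:rate} gives (i). \qed

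\subsection{An auxiliary result}

\begin{lemma}\label{L:mix}
Let $\eta_j\ge0$ with $\sum_j\eta_j^2\le B^2$, and let $P_y=\bigotimes_j\mathcal N(0,1+y\eta_j)$. If two nonnegative random variables $T^+$ and $T^-$ have the same first $L$ moments, then
\[
\|\E P_{T^+}-\E P_{T^-}\|_{TV}\le C_LB^{L+1}\,\E\big[(T^+)^{L+1}+(T^-)^{L+1}\big].
\]
\end{lemma}

\begin{proof}
Total variation on a countable product is the limit over finite products, so we may assume that there are finitely many $j$. The density of $\mathcal N(0,c)$ extends analytically to $\operatorname{Re}c>0$, and its $L^1$ norm there is $(1+(\operatorname{Im}c/\operatorname{Re}c)^2)^{1/4}$.

Let $y\ge0$, and let $y'\in\mathbb C$ satisfy $|y'-y|\le1/(2B)$. Then $1+y'\eta_j$ has real part at least $1/2$ and imaginary part at most $\eta_j/(2B)$ in modulus. So the density of $P_{y'}$ has $L^1$ norm at most $e^{1/4}$. Cauchy's estimate bounds the $L^1$ norm of its $(L+1)$th derivative at $y$ by $C_LB^{L+1}$. Now apply Taylor's formula at $0$.
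\end{proof}

\subsection{The lower bounds}
It suffices to find two models in $\mathcal P$ with the following properties. The $Y_i$ are i.i.d.\ in each model, and the two laws of $Y_1$ are at total variation distance $o(1/n)$, or at least the two laws of the sample are at distance $o(1)$. The two values of $\langle[X^C,X^C]_1e_1,e_1\rangle$ are deterministic and differ by more than $2n^{-\mathfrak r-\epsilon}$.

If $\mathfrak r=1/2$, take no jumps, and $c=I$ or $c=I+3n^{-1/2-\epsilon}e_1^{\otimes2}$. Otherwise put $\varsigma_0=\min\{1+\kappa,2/r\}$, so that $\mathfrak r=\varsigma_0(2-r)/2$. Fix $\varsigma\in(\varsigma_0,\varsigma_0+\epsilon/2)$ and set
\[
x=n^{-\varsigma},\qquad p_n=\ell^{-3}\min\{1,\Delta x^{-r/2}\},\qquad\mu=p_nx.
\]
Then $n\mu\to0$ and $n\mu\ge\ell^{-3}n^{-\mathfrak r-\epsilon/2}$. We speak of Case A if $\varsigma_0=2/r$ and of Case B otherwise.

\smallskip\noindent\emph{Step 1: jump sizes.}
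Fix a large integer $L$. By the Vandermonde determinant, there are real numbers $A_1,\dots,A_L$ with
\[
\sum_lA_ll=1,\qquad\sum_lA_ll^k=0\quad(2\le k\le L).
\]
Let $\pi^\pm$ have an atom of mass $p_n(A_l)_\pm$ at $lx$, for $l=1,\dots,L$. Let $V^\pm$ be the sum of the points of a Poisson process with intensity $\pi^\pm$. The variables
\[
T^+=V^+,\qquad T^-=\mu+V^-
\]
have the same first $L$ cumulants, and hence the same first $L$ moments. Also $\E(T^\pm)^{L+1}\le Cx^{L+1}$.

In Case A only, we add the measure $(L+3)y^{-1}e^{-y/x_0}\,dy$ to both $\pi^+$ and $\pi^-$. Here $x_0=n^{-\varsigma'}$ with $2/r<\varsigma'<\varsigma$. This adds to $V^\pm$ and $T^\pm$ an independent Gamma variable with shape $L+3$ and scale $x_0$. In both cases,
\begin{equation}\label{eq:act}
\frac{\ell^2}\Delta\int(y^{r/2}\vee y)\,\pi^\pm(dy)\to0.
\end{equation}

\smallskip\noindent\emph{Step 2: jump shapes.}
In model $\pm$, jumps occur only in the windows $(t_{i-1},t_{i-1}+\Delta/\ell^2]$. There, marks $y$ arrive with intensity $\ell^2\Delta^{-1}\pi^\pm(dy)\,ds$. A mark $y$ at time $s$ produces the jump $z=\sqrt y\sum_j\sqrt{R_j(s)}\,\zeta_je_j$, where the $\zeta_j$ are independent standard normal variables and
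\[
R_j(s)=R_j\exp\big(-2\min\{\lambda_j(s-t_{i-1}),1\}\big),\qquad R_j=q_j2^{k(j)(\theta-1)}.
\]
The ratio $\|z\|_k^2/y$ lies between $e^{-2}$ and $1$ times the mean of the $\zeta_j^2$ over the $k$th block. By \eqref{eq:LM}, $\|z\|_*/\sqrt y$ has Gaussian tails, and $\PP[k\|z\|_k<\|z\|_*]\le Ce^{-ck^2}$ with absolute constants. Together with \eqref{eq:act} and the Cauchy--Schwarz inequality, this gives \eqref{eq:P2} for sufficiently large $K$. The compensator vanishes by symmetry.

\smallskip\noindent\emph{Step 3: volatilities.}
Put
\[
\bar q_j=q_j\int_0^\Delta e^{-2\lambda_jt}\,dt,\qquad\widetilde R_j=R_je^{-2\lambda_j\Delta},\qquad\eta_j=\widetilde R_j/\bar q_j.
\]
Then $\eta_1=n$ and $\eta_j\le2nj^{\theta-1}e^{-\lambda_j\Delta}$. In Case B with $\chi=2\beta$, let $\mathcal J=\{j:2^{k(j)}\le n^{2\beta}\}$. In all other cases let $\mathcal J=\mathbb N$.

We take $c_t$ diagonal. For $j\in\mathcal J$, its $j$th entry is $1$ in model $+$ and $1+\mu\eta_j$ in model $-$. The two values of the target therefore differ by $n\mu>2n^{-\mathfrak r-\epsilon}$.

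For $j\notin\mathcal J$, we let the volatility conceal the jumps. Let $V_i$ be the sum of the marks in the $i$th window. Let $\phi$ be the tent function on $[1/2,1]$ with integral one. In both models, the $j$th entry of $c_s$ on $I_i$ is
\[
1-\eta_j'\,(V_i\wedge x\ell^2)\,\phi\big((s-t_{i-1})/\Delta\big),
\]
where $\eta_j'$ is defined by
\[
q_j\eta_j'\int_0^\Delta\phi(s/\Delta)e^{-2\lambda_j(\Delta-s)}\,ds=\widetilde R_j.
\]
This process is continuous and adapted. We have $\eta_j'\le nR_j/q_j\le n^{1+2\beta(\theta-1)}$ and $\varsigma>1+\beta(2\theta-1)$. So the height of each dip is $o(\Delta^\beta)$, uniformly in $j$, and \eqref{eq:P1} holds.

\smallskip\noindent\emph{Step 4: the law of an increment.}
The $Y_i$ are i.i.d. All the diagonal operators above commute with $\mathcal U$, because their entries are functions of $(\lambda_j,k(j))$. Given the times and the marks, the coordinates of $Y_i$ are therefore independent centred Gaussians. The jumps contribute
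\[
\sum_{(s,y)}yR_j(s)e^{-2\lambda_j(t_i-s)}
\]
to the $j$th variance. If $\lambda_j\Delta\le\ell^2$, this equals $V_i\widetilde R_j$. For the other $j$, both quantities lie in $[0,V_iR_je^{-\lambda_j\Delta}]$, the total variance is at least $\bar q_j/2$, and $R_j/\bar q_j\le C\lambda_j$. By Pinsker's inequality, replacing the first quantity by the second changes the law of $Y_i$ in total variation by at most
\[
C\,\E V_i\Big(\sum_{\lambda_j\Delta>\ell^2}\lambda_j^2e^{-2\lambda_j\Delta}\Big)^{1/2}=o(1/n).
\]
In Case B we also have $\PP[V_i>x\ell^2]\le e^{-\ell^2}\E e^{V_i/x}=o(1/n)$. Up to an error $o(1/n)$, the law of $Y_i$ in model $\pm$ is thus the mixture over $T^\pm$ of
\[
\bigotimes_{j\in\mathcal J}\mathcal N\big(0,\bar q_j(1+\eta_jT^\pm)\big)\otimes\bigotimes_{j\notin\mathcal J}\mathcal N(0,\bar q_j).
\]

\smallskip\noindent\emph{Step 5: conclusion.}
In Case A, the $(L+1)$th derivative of the Gamma density has $L^1(\mathbb R)$ norm $Cx_0^{-L-1}$. By Taylor's formula and the matching moments of Step 1, the laws of $T^+$ and $T^-$ are at total variation distance at most $C(x/x_0)^{L+1}$.

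In Case B, the bound on $\eta_j$ and the definition of $\chi$ give $\sum_{j\in\mathcal J}\eta_j^2\le C\ell n^{2+2\kappa}$. Lemma \ref{L:mix} bounds the distance between the two mixtures by $C(\sqrt\ell\,n^{1+\kappa-\varsigma})^{L+1}$.

For $L$ sufficiently large, both bounds are $o(1/n)$. This proves (ii).

For (iii), let $\mathcal J$ be a finite union of blocks that contains $1$ and all observed coordinates. The observations are functions of the $\mathcal J$-coordinates of the $Y_i$. Repeat Case B with $\varsigma_0=1$ and $\varsigma<2/r$, taking the entries of $c_t$ outside $\mathcal J$ equal to $1$. Now $\sum_{j\in\mathcal J}\eta_j^2\le Cn^2$, and the same argument gives the exponent $(2-r)/2$. \qed

\end{document}
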